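# A product-measure proof that Metropolised forward particle filtering backward sampling is exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing in a state-space model means computing the law of the latent trajectory given the observations. A particle filter followed by backward sampling draws from an approximation of this law. Olsson and Rydén showed that a Metropolis-Hastings step based on the filter's likelihood estimate makes the method exact, for any auxiliary particle filter and any number of particles. We give a short proof of their theorem. The likelihood estimate times the particle smoothing distribution equals the prior density of the trajectory times a product of random measures, one for each time point, and each of these has a deterministic conditional mean. The theorem thereby reduces to the tower property for a product of scalar random variables. The proof needs neither the marginalisation of an extended target density nor a recursion for operators on path space.

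## 1 Introduction

This paper concerns a Monte Carlo method for smoothing in state-space models, and the reason why it is exact. Let $X_{0:n}=(X_0,\dots,X_n)$ be a latent Markov chain and let $Y_{0:n}$ be observations that are conditionally independent given the chain, with $Y_k$ depending on $X_k$ alone. The aim is to compute expectations $\mathbb E[h(X_{0:n})\mid y_{0:n}]$.

When the filter distributions are known, a trajectory can be drawn by *forward filtering-backward sampling* (FFBS). Usually they must be replaced by particle approximations [7], which introduces bias. Andrieu, Doucet and Holenstein [2] removed the bias of a related sampler, which traces the ancestry of a particle, by a Metropolis-Hastings (M-H) step that compares likelihood estimates. Olsson and Rydén [14, Theorems 1 and 2] proved that the same step is valid for FFBS with a general auxiliary particle filter. This is the result that we reprove.

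Two routes to it are known. The first, taken in [14], writes down a target density for all variables generated by the algorithm, integrates out all but one trajectory, and computes the ratio of target to proposal. Variants appear in [9, 12]. The interpretation of backward sampling as a Gibbs step [4, 17] also starts from such a density.

The second and shorter route shows that the likelihood estimate times the particle smoothing distribution is unbiased, and then applies the pseudo-marginal principle [3]. Del Moral, Doucet and Singh [5, Theorem 5.2] proved this unbiasedness for the bootstrap filter with positive transition densities. The corresponding one-step identity for auxiliary filters is in [6, eq. (37)]; see also [16]. The arguments of [5, 6] use random operators on path functions, built from particle backward kernels before time $k$ and exact forward kernels after it, together with a recursion in $k$ for these operators.

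We follow the second route but dispense with the operators. Divide the weighted particles at time $k$ by the denominator of the backward kernel, and call the resulting measure $\eta_k$. Particle FFBS then turns out to be *exact* FFBS in the model where the $k$th emission density times the reference measure is replaced by $\eta_k$. Given the past, the mean of $\eta_k$ is precisely the measure it replaces. Hence the mean of $\eta_0\otimes\dots\otimes\eta_n$ is the product of the means, and the theorem follows. The test function and the backward pass play no part in this last step.

Several ingredients are due to others. The unbiasedness identity is not new, and the cancellation of the backward denominator against the mean of the next generation is also what drives [5, 6]. Product-form estimates over a grid of particles are familiar from embedded hidden Markov models [8, 13], tensor Monte Carlo [1] and marginal particle filters [10]. In [6, Section 2.1], FFBS is described as approximate importance sampling over all paths through the particles, a description not used for proofs there because the particles are dependent. The contribution of this paper is the exact factorisation (A.3) for general auxiliary filters, and the observation that it proves the theorem in spite of this dependence. The whole argument is Appendix A.1 and the first paragraph of Appendix A.2.

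## 2 Preliminaries

The state space $\mathcal X$ is Polish and carries a $\sigma$-finite measure $\lambda$. With respect to $\lambda$, the chain has initial density $\rho$ and transition density $q$. The observations are fixed, and $g_k(x)$ is the emission density of $y_k$ given $X_k=x$. All these functions are finite and non-negative, and they may vanish. Put

$$
p(x_{0:n})=\rho(x_0)\prod_{k=1}^n q(x_{k-1},x_k),\qquad \mu_k(dx)=g_k(x)\,\lambda(dx).
$$

The *joint smoothing distribution* $\phi_{0:n|n}$ and the likelihood $Z_n$, assumed positive and finite, are given by

$$
Z_n\,\phi_{0:n|n}(dx_{0:n})=p(x_{0:n})\,\mu_0(dx_0)\cdots\mu_n(dx_n). \tag{2.1}
$$

We write $\nu(f)=\int f\,d\nu$, and use the same symbol for a distribution and its density. A quotient with zero denominator is read as zero, and $0\cdot\infty=0$.

## 3 Algorithms

### 3.1 Particle smoothing

The *auxiliary particle filter* [15] with $N\ge1$ particles is specified by an initial density $\rho_0$, proposal transition densities $r_k$ and adjustment weight functions $\vartheta_k\ge 0$. Its importance weight functions are

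$$
\omega_0(x)=\frac{\rho(x)g_0(x)}{\rho_0(x)},\qquad
\omega_k(x,x')=\frac{q(x,x')\,g_k(x')}{\vartheta_{k-1}(x)\,r_{k-1}(x,x')}\quad(k\ge1).
$$

As always in importance sampling, each denominator is required to be positive wherever its numerator is.

The particles $\xi_0^1,\dots,\xi_0^N$ are drawn independently from $\rho_0$ and receive weights $\omega_0^i=\omega_0(\xi_0^i)$. Let $\mathcal F_k$ be the $\sigma$-field generated by the filter up to time $k$, with $\mathcal F_{-1}$ trivial. For $k\ge1$, given $\mathcal F_{k-1}$, pairs $(I_k^i,\xi_k^i)_{i=1}^N$ are drawn independently from the density

$$
\Pi_k(a,x)=\frac{\omega_{k-1}^a\,\vartheta_{k-1}(\xi_{k-1}^a)\,r_{k-1}(\xi_{k-1}^a,x)}{\Omega_{k-1}},\qquad
\Omega_{k-1}=\sum_{a=1}^N\omega_{k-1}^a\,\vartheta_{k-1}(\xi_{k-1}^a),
$$

on $\{1,\dots,N\}\times\mathcal X$. They receive weights $\omega_k^i=\omega_k(\xi_{k-1}^{I_k^i},\xi_k^i)$. If $\Omega_{k-1}=0$, any probability density may serve as $\Pi_k$.

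It is convenient to absorb the normalising factors into the weights. Let $c_k=N^{-(k+1)}\Omega_0\cdots\Omega_{k-1}$ and

$$
w_k^i=c_k\,\omega_k^i,\qquad \gamma_k=\sum_{i=1}^N w_k^i\,\delta_{\xi_k^i},\qquad Z_n^N=\sum_{i=1}^N w_n^i .
$$

Then $Z_n^N$ is the usual likelihood estimate. The definitions give

$$
N\rho_0(x)\,c_0\,\omega_0(x)=\rho(x)g_0(x),\qquad
N\,\Pi_k(a,x)\,c_k\,\omega_k(\xi_{k-1}^a,x)=w_{k-1}^a\,q(\xi_{k-1}^a,x)\,g_k(x). \tag{3.1}
$$

If $\Omega_{k-1}=0$, both sides of the second identity vanish.

For the backward pass, put $s_0=\rho$ and, for $k\ge1$,

$$
s_k(x)=\sum_{a=1}^N w_{k-1}^a\,q(\xi_{k-1}^a,x),\qquad
B_k(x,a)=\frac{w_{k-1}^a\,q(\xi_{k-1}^a,x)}{s_k(x)}. \tag{3.2}
$$

By (3.1), almost surely $s_k(\xi_k^i)>0$ whenever $w_k^i>0$. So if $Z_n^N>0$, all draws in the following algorithm are well defined. The factors $c_k$ cancel in their probabilities.

**Algorithm 1** (particle FFBS).

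1. Run the particle filter.
2. Draw $J_n=j$ with probability $w_n^j/Z_n^N$.
3. For $k=n,\dots,1$, draw $J_{k-1}$ from $B_k(\xi_k^{J_k},\cdot)$.
4. Return $Z_n^N$ and $X^*_{0:n}=(\xi_0^{J_0},\dots,\xi_n^{J_n})$.

If $Z_n^N=0$, we set all $J_k=1$; such a run will never be accepted. We write $\phi^N_{0:n|n}$ for the conditional law of $X^*_{0:n}$ given $\mathcal F_n$.

### 3.2 FFBS-based independent Metropolis-Hastings sampler

**Algorithm 2** (Olsson and Rydén [14]). The input is a trajectory $x_{0:n}$ with a likelihood estimate $z>0$.

1. Run Algorithm 1 independently of the past, obtaining $(z^*,x^*_{0:n})$.
2. Return $(z^*,x^*_{0:n})$ with probability $1\wedge(z^*/z)$, and otherwise return $(z,x_{0:n})$.

Let $k_n^N$ be the law of a complete run $u$ of Algorithm 1, comprising all particles, ancestor indices and backward indices. We may regard Algorithm 2 as keeping the whole of the last accepted run. Define

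$$
\pi_n^N(du)=\frac{Z_n^N(u)}{Z_n}\,k_n^N(du). \tag{3.3}
$$

The following results are proved in the appendix.

**Theorem 1.** *For every $N\ge1$ and every measurable $h\ge0$, the output of Algorithm 1 satisfies*

$$
\mathbb E\big[Z_n^N\,h(X^*_{0:n})\big]=Z_n\,\phi_{0:n|n}(h). \tag{3.4}
$$

*Equivalently, $\pi_n^N$ is a probability measure under which $(\xi_0^{J_0},\dots,\xi_n^{J_n})$ has law $\phi_{0:n|n}$.*

**Theorem 2.** *For every $N\ge1$, Algorithm 2 is the M-H update with target $\pi_n^N$ and independent proposal $k_n^N$. The target has density*

$$
\frac{\phi_{0:n|n}(\xi_0^{j_0},\dots,\xi_n^{j_n})}{N^{n+1}}\;
\prod_{\ell\ne j_0}\rho_0(\xi_0^\ell)\;
\prod_{k=1}^n\Big\{B_k(\xi_k^{j_k},i_k^{j_k})\prod_{\ell\ne j_k}\Pi_k(i_k^\ell,\xi_k^\ell)\Big\}. \tag{3.5}
$$

Formula (3.5) is the definition of the target in [14, Section 3.2], so these two theorems contain Theorems 1 and 2 of that paper. We record (3.5) only to make this identification. The proof of exactness does not use it.

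For a rate of convergence we impose the same condition as [14].

**Assumption 1.** The functions $\omega_k$ and $\vartheta_k$ are bounded.

Put $M=\prod_{k=0}^n\|\omega_k\|_\infty\prod_{k=0}^{n-1}\|\vartheta_k\|_\infty$. Then $Z_n^N\le M$, and so $Z_n\le M$ by (3.4).

**Theorem 3.** *Let Assumption 1 hold and put $\kappa=1-Z_n/M\in[0,1)$. Start Algorithm 2 from any trajectory and any $z\in(0,M]$. Then the trajectory $X^{(\ell)}_{0:n}$ after $\ell\ge1$ steps satisfies*

$$
\sup_A\big|\mathbb P(X^{(\ell)}_{0:n}\in A)-\phi_{0:n|n}(A)\big|\le\kappa^\ell .
$$

The total variation norm as normalised in [14] is twice this supremum, so in that norm the bound reads $2\kappa^\ell$.

### 3.3 Rao-Blackwellisation and multiple trajectories

The acceptance probability involves only the forward passes. These therefore form an M-H chain of their own, whose stationary law is the law of the filter weighted by $Z_n^N/Z_n$. Conditioning on $\mathcal F_n$ in (3.4) gives

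$$
\mathbb E\big[(Z_n^N/Z_n)\,\phi^N_{0:n|n}(h)\big]=\phi_{0:n|n}(h).
$$

Thus the backward smoothing estimate $\phi^N_{0:n|n}(h)$ has the correct mean in stationarity. So does the average of $h$ over any fixed number of backward trajectories drawn from the current particles.

### 3.4 Including a parameter

Suppose that the model depends on a parameter $\theta$ with prior density $\varpi$. Propose $\theta^*$ from a density $m(\cdot\mid\theta)$ and run Algorithm 1 under $\theta^*$. Take as target the probability measure proportional to

$$
\varpi(\theta)\,Z_n^N(\theta,u)\,k^N_{n,\theta}(du)\,d\theta .
$$

Applying (3.4) for each $\theta$ shows that the marginal law of the parameter and the trajectory is their joint posterior. The M-H acceptance probability is

$$
1\wedge\frac{\varpi(\theta^*)\,m(\theta\mid\theta^*)\,z^*}{\varpi(\theta)\,m(\theta^*\mid\theta)\,z}.
$$

The prior ratio is needed here, although it is omitted from the display in [14, Algorithm 3].

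## 4 Example

Consider the bootstrap filter, for which $\rho_0=\rho$, $r_k=q$ and $\vartheta_k\equiv1$, and suppose that $\rho$, $q$ and the $g_k$ are positive. Given the past, the particles at time $k$ are drawn from the density $m_k=s_k/\gamma_{k-1}(1)$, with $m_0=\rho$. The measure $\eta_k=\gamma_k/s_k$ is then

$$
\eta_k=\frac1N\sum_{i=1}^N\frac{g_k(\xi_k^i)}{m_k(\xi_k^i)}\,\delta_{\xi_k^i},
$$

which is the ordinary importance sampling estimate of $\mu_k$. The past determines the proposal $m_k$ but has no influence on the mean of this estimate. The total mass of (A.3) below is

$$
Z_n^N=\frac1{N^{n+1}}\sum_{j_{0:n}}p(\xi_0^{j_0},\dots,\xi_n^{j_n})\prod_{k=0}^n\frac{g_k(\xi_k^{j_k})}{m_k(\xi_k^{j_k})},
$$

and backward sampling selects a path with probability proportional to its term in this sum. For a general auxiliary filter the atoms of $\eta_k$ also depend on the ancestor indices, but the conditional mean is still $\mu_k$.

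## Appendix A. Proofs

### A.1 Proof of Theorem 1

*The factors.* Let $f\ge0$ be a function on $\mathcal X$ that may depend measurably on $\mathcal F_{k-1}$. Multiplying (3.1) by $f(x)$, integrating over $x$ and, for $k\geq1$, summing over $a$ gives

$$
\mathbb E[\gamma_k(f)\mid\mathcal F_{k-1}]=\mu_k(s_kf),\qquad 0\le k\le n. \tag{A.1}
$$

Define the $\mathcal F_k$-measurable random measure

$$
\eta_k(A)=\gamma_k(\mathbf 1_A/s_k)+\mu_k(A\cap\{s_k=0\}).
$$

The second term is absent when $s_k$ is positive everywhere. Since $\gamma_k$ has no mass on $\{s_k=0\}$, and by (A.1) with $f=\mathbf 1_A/s_k$,

$$
\gamma_k(dx)=s_k(x)\,\eta_k(dx),\qquad \mathbb E[\eta_k(A)\mid\mathcal F_{k-1}]=\mu_k(A). \tag{A.2}
$$

*The product.* Given $\mathcal F_n$, the backward pass moves from $x_k$ according to $\overleftarrow Q_k(x_k,\cdot)=\sum_aB_k(x_k,a)\,\delta_{\xi_{k-1}^a}$. By (3.2) and (A.2),

$$
s_k(x_k)\,\overleftarrow Q_k(x_k,dx_{k-1})=q(x_{k-1},x_k)\,\gamma_{k-1}(dx_{k-1})=q(x_{k-1},x_k)\,s_{k-1}(x_{k-1})\,\eta_{k-1}(dx_{k-1}),
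$$

where all three measures vanish if $s_k(x_k)=0$. Starting from $\gamma_n=s_n\eta_n$, this passes the factor $s_k$ down to $s_0=\rho$:

$$
Z_n^N\,\phi^N_{0:n|n}(dx_{0:n})=\gamma_n(dx_n)\prod_{k=1}^n\overleftarrow Q_k(x_k,dx_{k-1})=p(x_{0:n})\,\eta_0(dx_0)\cdots\eta_n(dx_n). \tag{A.3}
$$

This is (2.1) with $\eta_k$ in place of $\mu_k$.

*The mean.* By (A.2) and the tower property,

$$
\mathbb E[\eta_0(A_0)\cdots\eta_n(A_n)]=\mu_0(A_0)\cdots\mu_n(A_n)
$$

for all Borel sets $A_0,\dots,A_n$. A product of $\sigma$-finite measures is determined by its values on rectangles, so the mean measure of $\eta_0\otimes\dots\otimes\eta_n$ is $\mu_0\otimes\dots\otimes\mu_n$. Integrating $hp$ against it, and using (A.3) and (2.1), gives (3.4). ∎

*Remark.* The filter entered this proof only through (A.1), which also implies that $\gamma_k$ has no mass on $\{s_k=0\}$. The proof therefore applies unchanged to any resampling scheme with the same expected offspring numbers, such as systematic, stratified or residual resampling.

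### A.2 Proof of Theorem 2

By (3.3), the ratio of target to proposal is $Z_n^N/Z_n$. The M-H acceptance probability is therefore $1\wedge(z^*/z)$, as in Algorithm 2. Explicitly, with $z=Z_n^N(u)$ and $z^*=Z_n^N(u^*)$, the measure

$$
\pi_n^N(du)\,k_n^N(du^*)\Big(1\wedge\frac{z^*}{z}\Big)=\frac{z\wedge z^*}{Z_n}\,k_n^N(du)\,k_n^N(du^*)
$$

is symmetric in $(u,u^*)$, which is detailed balance. With Theorem 1, this proves that the sampler is exact.

To obtain (3.5), write $x_k=\xi_k^{j_k}$. By (3.2),

$$
Z_n^N\,\mathbb P(J_{0:n}=j_{0:n}\mid\mathcal F_n)=w_0^{j_0}\prod_{k=1}^n q(x_{k-1},x_k)\,\frac{w_k^{j_k}}{s_k(x_k)} .
$$

Multiply this by $Z_n^{-1}$ and by the density $\prod_\ell\rho_0(\xi_0^\ell)\prod_{k,\ell}\Pi_k(i_k^\ell,\xi_k^\ell)$ of the forward pass. The result is the density of $\pi_n^N$. It equals (3.5) because, by (3.1),

$$
\rho_0(x_0)\,w_0^{j_0}=\frac{\rho(x_0)g_0(x_0)}N,\qquad
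\Pi_k(i_k^{j_k},x_k)\,\frac{w_k^{j_k}}{s_k(x_k)}=\frac{g_k(x_k)}N\,B_k(x_k,i_k^{j_k}). \qquad ∎
$$

### A.3 Proof of Theorem 3

This is the standard minorisation argument for independence samplers [11]. Let $K$ be the kernel of Algorithm 2 on $(0,M]\times\mathcal X^{n+1}$, and let $\bar\pi$ be the law of $(Z_n^N,X^*_{0:n})$ under $\pi_n^N$. By Theorem 2, $\bar\pi K=\bar\pi$.

For $z,z^*\le M$ we have $1\wedge(z^*/z)\ge z^*/M$. By (3.3), this gives $K\ge(1-\kappa)\bar\pi$ from every state. If $\kappa=0$, then $K=\bar\pi$. Otherwise $K=(1-\kappa)\bar\pi+\kappa R$ for a Markov kernel $R$ with $\bar\pi R=\bar\pi$, and hence

$$
K^\ell=(1-\kappa^\ell)\bar\pi+\kappa^\ell R^\ell .
$$

In both cases the claim follows, since the trajectory marginal of $\bar\pi$ is $\phi_{0:n|n}$ by Theorem 1. ∎
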